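# Reflexivity and generic well-posedness in quasiconvex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Pareto minimization of $m\ge 2$ bounded continuous quasiconvex functions on a bounded closed convex subset, with nonempty interior, of a Banach space $X$. We ask whether the typical problem, in the sense of Baire category for the uniform metric, is well-posed. The answer depends only on the reflexivity of $X$. If $X$ is reflexive, the typical problem satisfies the four pointwise and the three global notions of well-posedness compared by Miglierina, Molho and Rocca. If $X$ is not reflexive, the typical problem violates the three global notions and has an efficient solution at which the four pointwise notions fail. Moreover, the minimal points at which it is well-posed in the sense of Bednarczuk are nowhere dense in its efficient frontier. Among uniformly continuous objectives, well-posedness is typical in every Banach space.

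**Keywords:** well-posedness, vector optimization, quasiconvexity, nonlinear scalarization, Baire category, reflexivity.

## 1 Introduction

Miglierina, Molho and Rocca [16] divided the Tykhonov-type notions of well-posedness for vector problems into pointwise and global ones. They related them to strict efficiency and to the oriented distance scalarization. They also proved, extending [4], that quasiconvex problems are well-posed when the spaces are finite-dimensional and suitable solution sets are compact.

In scalar optimization, assumptions of this kind can be dropped if one asks only that *most* problems be well-posed (see [6], [9]). Ioffe, Lucchetti and Revalski [10] proved such a result for several classes, including continuous quasiconvex functions. For vector problems, Rocca [18] showed that a typical cone-convex problem on any Banach space is well-posed at some efficient point. These results suggest that the conclusions of [16] should hold for a typical quasiconvex vector problem in every Banach space.

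We prove that this is true exactly in reflexive spaces, and that in all other spaces the typical problem is *ill-posed*. We work with the Pareto order, at least two criteria, a bounded closed convex feasible set with nonempty interior, and the uniform metric on bounded continuous quasiconvex objectives. The characterization does not depend on which of the notions compared in [16] is chosen, provided that pointwise notions are required at every efficient point.

Section 3 contains the positive results. In a reflexive space, a typical problem has a Tykhonov well-posed scalarization for all reference points simultaneously, and this implies all the vector notions. The same holds in every Banach space within the class of uniformly continuous objectives.

Sections 4 and 5 concern nonreflexive spaces. It is classical that disjoint bounded closed convex sets can lie at distance zero in such spaces (see [11], [13]). The possible nonclosedness of the set of attainable values is also familiar from equilibrium theory (see [15]). We show that a small perturbation of *any* problem produces sublevel sets that touch only asymptotically, and that this configuration survives all further small quasiconvex perturbations. It makes the scalarization of a typical problem ill-posed on an open dense subset of the reference points at which the criteria conflict.

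This alone does not settle the vector notions, which can hold vacuously when efficient solutions are scarce. In Section 5 we therefore prove that efficient solutions typically exist inside these configurations. Their values are isolated in the efficient frontier and are not strictly minimal. Section 6 combines these results.

## 2 Problem setting and notation

Let $X\ne\{0\}$ be a real Banach space and let $S\subseteq X$ be bounded, closed and convex, with nonempty interior and diameter $D$. Closed balls are denoted by $B(x,\rho)$. Affine functions are always continuous, and sets such as $\{\varphi\le t\}$ are understood as subsets of $S$.

The space $\mathbb R^m$ carries the maximum norm and is ordered by $K=\mathbb R^m_+$. The relations $\le$ and $<$ are read coordinatewise, and $\mathbf 1=(1,\dots,1)$.

Let $\mathcal Q_m$ be the set of bounded continuous maps $f:S\to\mathbb R^m$ with quasiconvex components. It is complete for the uniform distance $\|f-g\|$. A property is *typical* if it holds on a residual subset.

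Problem $(S,f)$ is
$$\min f(x),\quad x\in S.$$
A point $\bar x\in S$ is *efficient* if $f(x)\le f(\bar x)$ implies $f(x)=f(\bar x)$. The efficient points form the set $\mathrm{Eff}(S,f)$, whose image is $\mathrm{Min}(S,f)$.

For $y\in\mathrm{Min}(S,f)$, a sequence $\{x_n\}\subseteq S$ is *$y$-minimizing* if $f(x_n)\le y+\epsilon_n\mathbf 1$ with $\epsilon_n\to0$. It is *B-minimizing* if the same holds with points $y_n\in \mathrm{Min}(S,f)$ in place of $y$. The point $y$ is *strictly minimal* [3], written $y\in\mathrm{StMin}(S,f)$, if $f(x_n)\to y$ for every $y$-minimizing sequence.

We use the following formulations, taken from [16, Section 3].

**Definition 2.1** Let $\bar x\in\mathrm{Eff}(S,f)$ and $y=f(\bar x)$. Problem $(S,f)$ is

- *DH-well-posed* at $\bar x$ [5] if $\operatorname{diam}\{f\le y+\eta\mathbf 1\}\to0$ as $\eta\downarrow0$;
- *H-well-posed* at $\bar x$ [8] if $f(x_n)\to y$ implies $x_n\to\bar x$;
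- *L-well-posed* at $y$ [14] if each $y$-minimizing sequence has a cluster point in $f^{-1}(y)$;
- *B-well-posed* at $y$ [2] if this holds for each $y$-minimizing sequence outside $f^{-1}(y)$.

**Definition 2.2** A problem with $\mathrm{Min}(S,f)\neq\emptyset$ is

- *B-well-posed* if each B-minimizing sequence outside $\mathrm{Eff}(S,f)$ has a cluster point in $\mathrm{Eff}(S,f)$;
- *weakly B-well-posed* if $\operatorname{dist}(x_n,\mathrm{Eff}(S,f))\to0$ for each B-minimizing sequence;
- *M-well-posed* if this convergence holds whenever $\operatorname{dist}(f(x_n),\mathrm{Min}(S,f))\to0$.

The pointwise notions satisfy DH $\Rightarrow$ L $\Rightarrow$ B and DH $\Rightarrow$ H. The global ones satisfy B $\Rightarrow$ weak B $\Rightarrow$ M. By continuity of $f$, B-well-posedness at $y$ implies that $y$ is strictly minimal [16, Remark 4.2].

For the maximum norm, the oriented distance [7] to $-K$ is $\Delta_{-K}(y)=\max_i y_i$. The scalarized problem with reference point $p\in\mathbb R^m$ is therefore
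$$P(f,p):\qquad \min_{x\in S}\ \max_i\,(f_i(x)-p_i).$$
Let $v_f(p)$ be its infimum and put
$$y_f(p)=p+v_f(p)\mathbf 1 .$$
This point depends continuously on $(f,p)$. No $x\in S$ satisfies $f(x)<y_f(p)$, and the solution set of $P(f,p)$ is $\{f\le y_f(p)\}$. If $y\in\mathrm{Min}(S,f)$, then $y_f(y)=y$.

We call $p$ a *conflict point* of $f$ if $y_f(p)_i>\inf_S f_i$ for all $i$. Conflict points form an open set. At any other reference point, a single criterion determines $v_f(p)$.

Besides Ekeland's principle and the convex sum rule (see [20]), we use four classical results.

1. A reflexive space has an equivalent locally uniformly convex norm $|\cdot|$ [19]. The function $|\cdot|^2$ is strictly convex, and weak convergence $x_n\to x$ together with $|x_n|\to|x|$ implies norm convergence.
2. The unit ball of a nonreflexive Banach space contains a sequence $\{w_n\}$ such that [11]
$$\operatorname{dist}\big(\operatorname{conv}\{w_n:n\le k\},\operatorname{conv}\{w_n:n>k\}\big)\ge\tfrac12\quad\text{for all }k.\tag{2.1}$$
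3. Let two players alternately choose nonempty open sets $W_1\supseteq V_1\supseteq W_2\supseteq\cdots$ in a topological space. If the second can force $\bigcap_k V_k\subseteq A$, then $A$ is residual (Banach–Mazur, [12, Theorem 8.33]).
4. A set which is meager in each member of a family of open sets is meager in their union (Banach category theorem, [17, Chapter 16]).

## 3 Generic well-posedness

For $r>0$, let $\mathcal G_r$ be the set of $f\in\mathcal Q_m$ for which there is $\eta>0$ such that, for all $y\in\mathbb R^m$,
$$\{f<y\}=\emptyset\quad\Longrightarrow\quad\operatorname{diam}\{f\le y+\eta\mathbf 1\}\le r.$$
Put $\mathcal G=\bigcap_k\mathcal G_{1/k}$.

**Proposition 3.1** *Each $\mathcal G_r$ is open. If $f\in\mathcal G$, then:*

*i) $P(f,p)$ is Tykhonov well-posed for every $p$;*

*ii) $(S,f)$ is DH-well-posed at every efficient point, and $\mathrm{Min}(S,f)=\mathrm{StMin}(S,f)$;*

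*iii) $\mathrm{Eff}(S,f)$ is nonempty and compact, and $(S,f)$ is B-well-posed.*

**Proof.** If $\eta$ works for $f$ and $\|g-f\|\le\eta/3$, then $\eta/3$ works for $g$.

Let $f\in\mathcal G$. The nonempty closed sets $\{f\le y_f(p)+\eta\mathbf 1\}$ have diameters tending to zero as $\eta\downarrow 0$. This gives i) and ii). The solution of $P(f,p)$, being unique, is efficient.

Let $\{x_n\}$ be B-minimizing, with associated points $y_n$. Along a subsequence $y_n\to y$, and $y_f(y)=y$ by continuity. This subsequence is minimizing for $P(f,y)$, so it converges to an efficient point. Every sequence of efficient points is B-minimizing, and iii) follows. ■

### 3.1 Reflexive spaces

Adding a strictly convex term may destroy quasiconvexity. We modify the function between consecutive levels instead, using the standard quotient of a convex function by a concave one (see [1]).

**Lemma 3.2** *Let $X$ be reflexive, $\varphi\in\mathcal Q_1$ and $\sigma>0$. There are a function $F:S\to\mathbb R$ and functions $g^\delta\in\mathcal Q_1$, $0<\delta<\sigma$, such that:*

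*i) $\|g^\delta-\varphi\|\le2\sigma$ and $g^\delta\le F$;*

*ii) $F\big(\frac{x+x'}2\big)<\max\{F(x),F(x')\}$ for $x\ne x'$;*

*iii) if $\delta_n\to0$ and $x_n\to x$ weakly in $S$, then $\liminf g^{\delta_n}(x_n)\ge F(x)$. If also $\limsup g^{\delta_n}(x_n)\le F(x)$, then $x_n\to x$ in norm.*

**Proof.** Put $t_k=\inf\varphi+(k-1)\sigma$ for $0\le k\le N$, where $t_N\ge\sup\varphi$. For $0\le\delta<\sigma$, let $A_k^\delta=\{\varphi\le t_k+\delta\}$. Let $d_k^\delta$ be the distance to $A_k^\delta$, or the constant $D$ if this set is empty. It is a continuous convex function from $S$ to $[0,D]$. Let $\gamma(x)=C-|x|^2$, with $C$ so large that $\gamma\ge2D$ on $S$. Define
$$F=t_k+\sigma\frac{d_k^0}{\gamma}\quad\text{on }A^0_{k+1}\setminus A^0_k,$$
$$g^\delta=t_k+\sigma\max\Big\{\frac{d_k^\delta}{\gamma},\frac{\varphi-t_{k+1}}\delta\Big\}\quad\text{on }\{t_k+\delta\le\varphi\le t_{k+1}+\delta\}.$$
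Where $\varphi=t_k+\delta$, both applicable formulas give $g^\delta=t_k$. Hence $g^\delta$ is continuous. For $0\le\tau<1$,
$$\{g^\delta\le t_k+\sigma\tau\}=\{\varphi\le t_{k+1}+\tau\delta\}\cap\{d_k^\delta\le\tau\gamma\},$$
so $g^\delta$ is quasiconvex.

The estimate in i) is immediate. Let $x\in A^0_{k+1}\setminus A^0_k$. Either $x\in A_k^\delta$ and $g^\delta(x)\le t_k$, or $g^\delta(x)=t_k+\sigma d_k^\delta(x)/\gamma(x)$. In both cases $g^\delta(x)\le F(x)$.

For ii), write the maximum as $t_k+\sigma\tau$ with $0<\tau\le1/2$. Both points belong to $A^0_{k+1}$ and satisfy $d_k^0\le\tau\gamma$. Their midpoint belongs to $A^0_{k+1}$ and satisfies the strict inequality, because $\gamma$ is strictly concave.

For iii), let $x\in A^0_{k+1}\setminus A^0_k$. Since $\varphi$ is weakly lower semicontinuous, eventually $x_n\notin A_k^{\delta_n}$. Then
$$g^{\delta_n}(x_n)\ge t_k+\sigma d_k^{\delta_n}(x_n)/\gamma(x_n).$$
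Any sequence $a_n\in A_k^{\delta_n}$ has a subsequence converging weakly to a point of $A_k^0$. Consequently
$$\liminf d_k^{\delta_n}(x_n)\ge d_k^0(x)>0 .$$
Also $\limsup\gamma(x_n)\le\gamma(x)$, which gives the first assertion. The additional hypothesis forces $\gamma(x_n)\to\gamma(x)$. Hence $|x_n|\to|x|$ and $x_n\to x$ in norm. ■

**Theorem 3.3** *If $X$ is reflexive, then $\mathcal G$ is residual in $\mathcal Q_m$.*

**Proof.** We show that $\mathcal G_r$ is dense. Apply Lemma 3.2 to the components of $f$, obtaining maps $F$ and $g^\delta$ into $\mathbb R^m$. Let $\delta_n\to0$ and suppose that no $g^{\delta_n}$ belongs to $\mathcal G_r$. Then there are $y_n,x_n,x'_n$ with
$$\{g^{\delta_n}<y_n\}=\emptyset,\qquad g^{\delta_n}(x_n),\,g^{\delta_n}(x_n')\le y_n+\tfrac1n\mathbf 1,\qquad\|x_n-x_n'\|>r.$$
Along a subsequence, $y_n\to y\in(-\infty,+\infty]^m$, while $x_n\to x$ and $x_n'\to x'$ weakly. By iii), $F(x),F(x')\le y$. By i), $\{F<y\}=\emptyset$. Thus ii) gives $x=x'$, and $F_i(x)=y_i$ for some $i$. Applying iii) to this component shows that both sequences converge to $x$ in norm, a contradiction. ■

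### 3.2 Uniformly continuous objectives

**Theorem 3.4** *For every $X$, a typical element of the complete space of uniformly continuous members of $\mathcal Q_m$ belongs to $\mathcal G$.*

**Proof.** Again it suffices to prove the density of $\mathcal G_r$. Let $\varphi$ be a component of $f$. Put $t_k=\inf\varphi+(k-2)\sigma$ for $0\le k\le N$, with $t_N\ge\sup\varphi$. Let $d_k$ be the distance to $\{\varphi\le t_k\}$, or $D$ if this set is empty. For $\lambda>0$, the function
$$q=\max_k e^{\lambda t_k}d_k/D$$
is convex and Lipschitz. By uniform continuity there is $c>0$, independent of $\lambda$, such that
$$c\,e^{\lambda t_{k-1}}\le q\le e^{\lambda t_k}\quad\text{on }\{t_k<\varphi\le t_{k+1}\}.$$
Hence $\|\lambda^{-1}\log q-\varphi\|\le3\sigma$ for large $\lambda$.

For maps with values in a compact subset of $(0,\infty)^m$, applying $\lambda^{-1}\log$ coordinatewise preserves membership in $\mathcal G_r$. It is therefore enough to approximate a convex Lipschitz map $q:S\to\mathbb R^m$ by convex Lipschitz members of $\mathcal G_r$.

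Fix $\alpha>0$ and let $\beta=\alpha r/36$. Choose a finite set $E\subseteq S$ such that $q(E)$ is $\beta$-dense in $q(S)$, and put $M=\operatorname{conv}E$. Choose finitely many norm-one functionals $\xi_k$ with $\max_k|\xi_k(z)|\ge\|z\|/2$ on the span of $M$. Let $h=\kappa\sum_k\xi_k^2$, with $\kappa>0$ so small that $h\le1$ on $S$, and set
$$q'=q+\big(\alpha\operatorname{dist}(\cdot,M)+\beta h\big)\mathbf 1 .$$

Suppose that $\{q'<y\}=\emptyset$ and $q'(x),q'(x')\le y+\eta\mathbf 1$, where $\eta\le\beta$. Some $a\in E$ satisfies
$$q'(a)\le y+(3\beta-\alpha\operatorname{dist}(x,M))\mathbf 1 .$$
Thus $\operatorname{dist}(x,M)\le r/12$, and likewise for $x'$. If $\|x-x'\|>r$, it follows that $|\xi_k(x-x')|\ge r/4$ for some $k$. Then
$$q'\Big(\frac{x+x'}2\Big)\le y+(\eta-\beta\kappa r^2/64)\mathbf 1,$$
which is impossible for $\eta<\beta\kappa r^2/64$. So $q'\in\mathcal G_r$, and $\|q'-q\|\le\alpha D+\beta$. ■

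**Remark 3.5** For $m=1$ neither hypothesis is needed. If $\varphi(x_0)<\inf\varphi+\epsilon$, then $\max\{\varphi,\varphi(x_0)+\epsilon\|\cdot-x_0\|\}$ belongs to $\mathcal G$ and lies within $\epsilon(1+D)$ of $\varphi$.

## 4 Ill-posedness of scalarized problems

In the rest of the paper $m\ge2$.

**Definition 4.1** A reference point $p$ is a *gap point* of $f$ if there are $\eta>0$ and points $a_{i,n}\in S$ such that, for all $i,j$,
$$f_i(a_{i,n})\le y_f(p)_i-\eta,\qquad\|a_{i,n}-a_{j,n}\|\to0 .$$

By continuity of $y_f(p)$, the pairs $(f,p)$ with this property form an open set.

**Proposition 4.2** *If $p$ is a gap point of $f$, then $P(f,p)$ has a minimizing sequence without cluster points. If moreover $p\in\mathrm{Min}(S,f)$, then $(S,f)$ is not B-well-posed at $p$.*

**Proof.** Put $y=y_f(p)$ and $\Sigma=\{f\le y\}$. If $\Sigma=\emptyset$, any minimizing sequence will do. Otherwise let $\bar x\in\Sigma$. The sequence $\{a_{1,n}\}$ has no cluster point, since such a point would satisfy $f\le y-\eta\mathbf 1$.

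Choose $x_k\in\operatorname{int}S$ with $x_k\to\bar x$ and $f(x_k)<y+\frac1k\mathbf 1$. Take $n_k\ge k$ so large that each point
$$x_{i,k}=x_k+a_{1,n_k}-a_{i,n_k}$$
belongs to $S$ and satisfies $f_i(x_{i,k})<y_i+1/k$. For every $i$,
$$b_k:=\tfrac12(x_k+a_{1,n_k})=\tfrac12(x_{i,k}+a_{i,n_k}).$$
Quasiconvexity gives $f(b_k)<y+\frac1k\mathbf 1$. So $\{b_k\}$ is minimizing and has no cluster point.

If $p$ is minimal, then $\Sigma=f^{-1}(p)$ and $a:=a_{1,1}\notin\Sigma$. Whenever $b_k\in\Sigma$, replace it by a point of $[b_k,a]$ just outside $\Sigma$, keeping the inequality $f<y+\frac1k\mathbf 1$. The new points can be taken of the form $a+t_k(b_k-a)$, with $\operatorname{dist}(a,\Sigma)/(2D)\le t_k\le1$. They form a $p$-minimizing sequence outside $\Sigma$ without cluster points. ■

**Example 4.3** Let $S=[-1,1]\times B(0,1)\subseteq\mathbb R\times\ell^1$ and
$$d(w)=\Big|1-\sum_n w_n\Big|+\sum_n|w_n|/n .$$
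Let $f_1,f_2$ be the functions $1\pm t/d(w)$, truncated to $[0,1]$. Since $d$ is positive and convex, $f\in\mathcal Q_2$. We have $\max\{f_1,f_2\}\equiv1$, whereas $f_1(-1/n,e_n)=f_2(1/n,e_n)=0$ for the unit vectors $e_n$. Hence $0$ is a gap point of every $g\in\mathcal Q_2$ with $\|g-f\|<1/2$.

To insert such a configuration into an arbitrary problem we need three lemmas. The first provides the perturbations.

**Lemma 4.4** *Let $\varphi\in\mathcal Q_1$ and $\alpha>0$. Consider finitely many triples $(\ell_k,t_k,C_k)$, where $\ell_k$ is affine, $t_k\in\mathbb R$, and $C_k$ is closed and convex with*
$$\{\varphi\le t_k-\alpha\}\subseteq C_k\subseteq\{\ell_k<0\}.$$
*There is $\chi\in\mathcal Q_1$ such that $\|\chi-\varphi\|\le\alpha$, $\chi\ge t_k$ on $\{\ell_k\ge0\}$ for each $k$, and*
$$\chi(x)\le\max\big(\{\varphi(x)-\alpha\}\cup\{t_k:x\notin C_k\}\big)\quad\text{for all }x\in S.$$

**Proof.** If $C_k=\emptyset$, put $\psi_k\equiv1$. Otherwise let
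$$d_k(x)=\inf_{a\in C_k}\big(\|x-a\|-\ell_k(a)\big).$$
This function is convex and Lipschitz, and $d_k\le-\ell_k$ on $C_k$. It is positive, because $d_k(x)=0$ would imply $x\in C_k$ and $\ell_k(x)=0$.

Let $\psi_k$ be $1+\ell_k/d_k$ truncated to $[0,1]$. It is continuous, vanishes on $C_k$ and equals $1$ on $\{\ell_k\ge0\}$. It is quasiconvex, since
$$\{\psi_k\le\tau\}=\{\ell_k+(1-\tau)d_k\le0\}\quad\text{for }0\le\tau<1.$$

Choose $b$ smaller than $\inf\varphi-\alpha$ and all the $t_k$, and put
$$\chi=\max\Big\{\varphi-\alpha,\ \max_k\big(b+(t_k-b)\psi_k\big)\Big\}.$$
Outside $C_k$ we have $t_k<\varphi+\alpha$, and the assertions follow. ■

We shall look for a point $x$, an index set $I$ and affine functions $\ell_i$, $i\in I$, such that
$$\sum_{i\in I}\ell_i=0,\qquad\ell_i(x)=0,\qquad\sup_{\{f_i\le y_i-\omega\}}\ell_i<0\quad(i\in I),\tag{4.1}$$
where $\sup\emptyset=-\infty$.

**Lemma 4.5** *Suppose that $p$ is not a gap point of $f$, and let $y=y_f(p)$ and $\omega,\epsilon>0$. There is $x\in\operatorname{int}S$ with $f(x)\le y+\epsilon\mathbf 1$ such that $I=\{i:f_i(x)>y_i-\omega\}$ is nonempty and (4.1) holds for suitable $\ell_i$.*

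**Proof.** Put $A_i=\{f_i\le y_i-\omega/2\}$. We first find $x\in\operatorname{int}S$ with $f(x)\le y+\epsilon\mathbf 1$, an index $j$, and affine functions $\ell_1,\dots,\ell_m$ such that
$$\sum_i\ell_i=0,\qquad\ell_i(x)=0,\qquad\ell_i\le0\text{ on }A_i,\qquad\sup_{A_j}\ell_j<0.\tag{4.2}$$
Choose $x_0\in\operatorname{int}S$ with $f(x_0)<y+\epsilon\mathbf 1$. If some $A_j$ is empty, take $x=x_0$ and all $\ell_i=0$.

Otherwise, since $p$ is not a gap point, the convex function $\Phi=\sum_i\operatorname{dist}(\cdot,A_i)$ has infimum $d>0$. For $0<\kappa<1/2$, put
$$E_i=\{f_i\le y_i+\epsilon\},\qquad S_\kappa=x_0+(1-\kappa)(S-x_0)\subseteq\operatorname{int}S .$$
All these closed convex sets have $x_0$ as an interior point. Ekeland's principle and the sum rule give a point $x$ in their intersection with
$$\sum_i(\xi_i+\nu_i)+\nu+\zeta=0 .$$
Here $\xi_i\in\partial\operatorname{dist}(\cdot,A_i)(x)$, the functionals $\nu_i$ and $\nu$ are normal at $x$ to $E_i$ and $S_\kappa$ respectively, and $\|\zeta\|\le\kappa$.

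Since $\nu_i(x-x_0)\ge0$ and $\|\xi_i\|\le1$, we have $\nu(x-x_0)\le(m+1)D$. Normality of $\nu$ then gives
$$\nu(a-x)\le\frac{\kappa}{1-\kappa}\,\nu(x-x_0)\le2\kappa(m+1)D\quad\text{for }a\in S.$$
Choose $j$ with $\operatorname{dist}(x,A_j)\ge d/m$, and define
$$\ell_i(a)=(\xi_i+\nu_i)(a-x)\quad(i\ne j),\qquad\ell_j(a)=(\xi_j+\nu_j+\nu+\zeta)(a-x).$$
For $a\in A_i$ we have $(\xi_i+\nu_i)(a-x)\le-\operatorname{dist}(x,A_i)$. So (4.2) holds as soon as $\kappa(2m+3)D<d/m$.

It remains to deduce (4.1). If $i\notin I$, then $x$ is interior to $A_i$, so $\ell_i=0$. Also $j\in I$, since $x\notin A_j$. For $i\in I\setminus\{j\}$, choose an affine function vanishing at $x$ and having negative supremum on $\{f_i\le y_i-\omega\}$. Add a small positive multiple of it to $\ell_i$ and subtract the same multiple from $\ell_j$. As $S$ is bounded, this gives (4.1). ■

**Lemma 4.6** *Let $X$ be nonreflexive. Suppose that $f\in\mathcal Q_m$, $y\in\mathbb R^m$, $\omega>0$, $x\in\operatorname{int}S$ and $f(x)<y+\omega\mathbf 1$, and that (4.1) holds with $|I|\ge2$. The $\ell_i$ can be chosen so that any $|I|-1$ of their linear parts are independent. There are then $g\in\mathcal Q_m$ with $\|g-f\|\le2\omega$ and balls $B(z_n,\rho)\subseteq S$, with $\ell_i(z_n)=0$ for $i\in I$, such that:*

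*i) for $i\in I$, $g_i\ge y_i$ on $\{\ell_i\ge0\}$ and $g_i(x)=y_i$;*

*ii) for $i\in I$, $g_i\le y_i-\omega$ on $Z_i=\bigcup_n\{a\in B(z_n,\rho):\ell_i(a)\le-1/n\}$;*

*iii) for $i\notin I$, $g_i(z_n)\le y_i-\omega$ for all $n$.*

**Proof.** Condition (4.1) survives small changes of the linear parts that preserve their sum and the values at $x$. Since $X$ is infinite-dimensional, independence can be arranged.

The common kernel of the linear parts has finite codimension, so it is nonreflexive. Take a sequence $\{w_n\}$ in its unit ball satisfying (2.1). Choose $s>0$ such that $B(x,2s)\subseteq S$ and $f<y+\omega\mathbf 1$ on this ball. Put $z_n=x+sw_n$ and $\rho=s/8$.

For $i\in I$, let $C_i$ be the closed convex hull of $\{f_i\le y_i-\omega\}\cup Z_i$. Clearly $\ell_i\le0$ on $C_i$. We claim that the inequality is strict.

Suppose that $c\in C_i$ and $\ell_i(c)=0$, and approximate $c$ by convex combinations. Fix $k$. On $\{f_i\le y_i-\omega\}$ and on the first $k$ pieces of $Z_i$, the function $\ell_i$ is bounded above by a negative constant. The total weight of these sets in the combinations therefore tends to zero. Hence
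$$\operatorname{dist}\big((c-x)/s,\ \operatorname{conv}\{w_n:n>k\}\big)\le\tfrac18\quad\text{for every }k .$$
This contradicts (2.1) and proves the claim.

For $i\in I$, obtain $g_i$ from $f_i$ by Lemma 4.4, with $\alpha=2\omega$ and the single triple $(\ell_i,y_i,C_i)$. For $i\notin I$, put $g_i=f_i-2\omega$. ■

**Theorem 4.7** *Let $X$ be nonreflexive and $m\ge2$. For a typical $f\in\mathcal Q_m$, the gap points form an open dense subset of the set of conflict points.*

**Proof.** Gap points are conflict points and form an open set. For fixed $p$, let $\Gamma_p$ be the open set of maps having $p$ as a gap point.

Suppose that $p$ is a conflict point of $f\notin\Gamma_p$, and put $y=y_f(p)$. For small $\omega$, all the sets $\{f_i\le y_i-\omega\}$ are nonempty. Apply Lemma 4.5 with $\epsilon<\omega$. Then (4.1) forces $|I|\ge2$, so Lemma 4.6 provides a map $g$.

At each point of $S$ some $\ell_i$ is nonnegative. Hence $\{g<y\}=\emptyset$, that is, $y_g(p)\ge y$. By ii) and iii), the distance from $z_n$ to $\{g_i\le y_i-\omega\}$ tends to zero for every $i$. Thus $g\in\Gamma_p$. Letting $\omega\to0$ shows that $f\in\partial\Gamma_p$.

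The boundary of an open set is nowhere dense. If $f$ lies outside $\bigcup_{p\in\mathbb Q^m}\partial\Gamma_p$, all its rational conflict points are gap points. ■

## 5 Ill-posedness and strict efficiency

A *frame* is a family of affine functions $\ell_1,\dots,\ell_m$ with sum zero, any $m-1$ of whose linear parts are independent, such that
$$H=\{x\in X:\ell_1(x)=\dots=\ell_m(x)=0\}$$
meets $\operatorname{int}S$. We fix a frame throughout this section. For $g\in\mathcal Q_m$, put
$$u_i(g)=\inf_{\{\ell_i\ge0\}}g_i=\inf_{\{\ell_i>0\}}g_i .$$
The infima agree because the second set is dense in the first. Note that $g\ge u(g)$ on $H\cap S$.

**Definition 5.1** Let $T$ consist of balls $B(z_n,\rho)\subseteq S$, with $\rho>0$ and centres $z_n\in H$, together with positive numbers $\epsilon_n\to0$. Put
$$Z_i=\bigcup_n\{a\in B(z_n,\rho):\ell_i(a)\le-\epsilon_n\},\qquad c_i(T,g)=\sup_{Z_i}g_i .$$
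We call $T$ a *trap* for $g$ if $c(T,g)<u(g)$.

The maps for which $T$ is a trap form an open set $\mathcal O(T)$. When $I=\{1,\dots,m\}$, Lemma 4.6 produces a frame and a trap for $g$, with $u(g)=y$.

**Lemma 5.2** *Let $T$ be a trap for $g$, and write $u=u(g)$ and $c=c(T,g)$.*

*i) If $x_n\in H\cap B(z_n,\rho/2)$, then $g(x_n)\to u$.*

*ii) For each $j$ there are $b_n^j\in S$ such that $\|b_n^j-z_n\|\to0$, $\limsup_n g_j(b_n^j)\le u_j$, and $g_i(b_n^j)\le c_i$ for $i\ne j$ and large $n$.*

*iii) The sequence $\{z_n\}$ has no cluster point.*

*iv) If $x$ is efficient and $g(x)\ge c$, then $g(x)\le u$.*

**Proof.** Suppose that $x_n\in B(z_n,\rho/2)$ and $\ell_i(x_n)\to0$. Fix $b\in S$ with $\ell_i(b)>0$, and put
$$a_n=x_n+\frac{\rho}{2D}(x_n-b).$$
For large $n$ we have $a_n\in Z_i$. Since $x_n\in[a_n,b]$, it follows that
$$g_i(x_n)\le\max\{c_i,g_i(b)\}=g_i(b).$$
Taking the infimum over $b$ gives $\limsup g_i(x_n)\le u_i$. This proves i).

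For ii), choose a vector $e^j$ on which the linear part of $\ell_i$ equals $-1$ for all $i\ne j$. Apply the same estimate to $b_n^j=z_n+\epsilon_ne^j$, for large $n$.

A cluster point $z$ of $\{z_n\}$ would satisfy both $g(z)=u$ and $g(z)\le c$, which proves iii). Finally, if $g(x)\ge c$ and $g_j(x)>u_j$, then $b_n^j$ dominates $x$ for large $n$. ■

The next lemma replaces a trap by a much smaller one.

**Lemma 5.3** *Let $T$ be a trap for $f$, let $E\subseteq H\cap S$ be finite, and let $0<\delta<\min_i(u_i(f)-c_i(T,f))$. There are $g\in\mathcal Q_m$ with $\|g-f\|\le2\delta$, a ball $B'$ of radius at most $\delta$ contained in one of the balls of $T$, and a system $T'$ whose balls lie in $B'$, such that:*

*a) $T'$ is a trap for $g$;*

*b) $\inf_{\{\ell_i\ge\delta\}\cup E}g_i>u_i(g)$ for all $i$;*

*c) $\inf_{B'}g_i>c_i(T,g)$ for all $i$.*

**Proof.** Write $u=u(f)$. By Lemma 5.2 i) and iii), some centre $x$ of $T$ lies outside $E$ and satisfies $\|f(x)-u\|<\delta$. Choose $r\in(0,1)$ so that $rD\le\min\{\delta,\rho\}$ and $\|f(a)-u\|<\delta$ for $a\in B'=B(x,rD)$.

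Let $T'$ be the image of $T$ under $a\mapsto x+r(a-x)$, with $\epsilon_n'=r\epsilon_n$. Its associated sets are $Z_i'=x+r(Z_i-x)\subseteq B'$.

The set $A_i=\{f_i\le u_i-\delta\}$ satisfies $Z_i\subseteq A_i\subseteq\{\ell_i<0\}$. Consider the closed convex sets
$$C_i=\{x+s(a-x):a\in A_i,\ r\le s\le1\},$$
$$\widehat C_i=\{x+s(a-x):a\in A_i,\ 0\le s\le1\}.$$
Then $A_i\cup Z_i'\subseteq C_i\subseteq\{\ell_i<0\}$, and $\widehat C_i$ meets $\{\ell_i\ge0\}$ only at $x$. For each $e\in E$, choose an affine function $\lambda_{i,e}$ which is negative on $\widehat C_i$ and zero at $e$.

Apply Lemma 4.4 to $f_i$, with $\alpha=2\delta$ and the triples
$$(\ell_i,u_i,C_i),\qquad(\ell_i-\delta,u_i+\delta,\widehat C_i),\qquad(\lambda_{i,e},u_i+\delta,\widehat C_i)\quad(e\in E).$$
The resulting function $g_i$ is at least $u_i$ on $\{\ell_i\ge0\}$ and equals $u_i$ at $x$. So $u(g)=u$, and b) follows.

On $C_i$ we have $g_i=f_i-2\delta$. Therefore $c_i(T',g)\le u_i-\delta$, which gives a). Finally,
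$$c_i(T,g)=c_i(T,f)-2\delta<u_i-3\delta\le\inf_{B'}g_i .\qquad ■$$

**Theorem 5.4** *Let $\mathcal O(T_0)\ne\emptyset$. For a typical $g\in\mathcal O(T_0)$, the point $u=u(g)$ has the following properties.*

*i) It is an isolated point of $\mathrm{Min}(S,g)$ and is not strictly minimal.*

*ii) None of the four pointwise notions holds at $u$, or at the points of $g^{-1}(u)$.*

*iii) For all $p\notin u+\mathbb R\mathbf 1$ sufficiently close to $u$, problem $P(g,p)$ has no solution.*

*Moreover, $(S,g)$ is not M-well-posed.*

**Proof.** We describe a strategy for the second player in the Banach–Mazur game on $\mathcal O(T_0)$. At stage $k$ the first player has chosen $W_k\subseteq\mathcal O(T_{k-1})$. Pick $f\in W_k$ and apply Lemma 5.3 to $T_{k-1}$, with $\delta_k\le1/k$ so small that the resulting map belongs to $W_k$. Take $E=\emptyset$ if $k=1$. Otherwise let $E$ consist of the first $k$ centres of $T_1$.

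Denote the resulting trap and ball by $T_k$ and $B_k$. Let $V_k$ be the set of all maps in $W_k$ satisfying a), b) and c). These conditions are open, so this is a legitimate move.

Let $g\in\bigcap_kV_k$, and write $u=u(g)$ and $c=c(T_0,g)$. We verify the conclusions for $g$.

*Step 1: $u$ is attained.* The balls $B_k$ decrease to a point $\bar x\in S$. The centres of $T_k$ lie in $B_k$, and their values tend to $u$ by Lemma 5.2 i). By continuity, $g(\bar x)=u$.

*Step 2: $u$ is minimal and isolated.* Condition b), for all $k$, gives $g_i>u_i$ on $\{\ell_i>0\}$. If $g(x)\le u$, then all the $\ell_i(x)$ are nonpositive. Their sum is zero, so $x\in H$ and $g(x)=u$. Thus
$$\Sigma:=\{g\le u\}=g^{-1}(u)\subseteq H,\tag{5.1}$$
and $u$ is minimal. By Lemma 5.2 iv),
$$\mathrm{Min}(S,g)\cap(c+K)=\{u\}.\tag{5.2}$$
Since $c<u$, the point $u$ is isolated.

*Step 3: pointwise ill-posedness.* The sequence $\{b_n^1\}$ associated with $T_0$ is $u$-minimizing, while eventually $g_2(b_n^1)\le c_2<u_2$. So $u$ is not strictly minimal. This excludes B-, L- and DH-well-posedness. The centres of $T_0$ have no cluster point and their values tend to $u$, which excludes H-well-posedness.

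*Step 4: nearby scalarizations.* Let $p\notin u+\mathbb R\mathbf 1$ and put
$$y=p+\min_i(u_i-p_i)\,\mathbf 1 .$$
Then $y\le u$, $y\ne u$, and $y_j=u_j$ for some $j$. If $p$ is close to $u$, we also have $y>c$. The points $b_n^j$ then give $y_g(p)\le y$, whereas $\{g\le y\}=\emptyset$ by (5.1). This proves iii).

*Step 5: global ill-posedness.* Condition c) at the first stage and (5.2) give
$$\mathrm{Eff}(S,g)\cap B_1\subseteq\Sigma .$$
Let $B(z_n,\rho)\subseteq B_1$ be the balls of $T_1$. By b), no $z_n$ belongs to the closed convex set $\Sigma$.

Separation within $H$ yields norm-one functionals $\xi_n$ on the subspace $H-H$ such that $\xi_n(a-z_n)\le0$ for all $a\in\Sigma$. Choose $x_n\in H\cap B(z_n,\rho/2)$ with $\xi_n(x_n-z_n)\ge\rho/4$. Then $\operatorname{dist}(x_n,\Sigma)\ge\rho/4$ and $B(x_n,\rho/2)\subseteq B_1$. Hence
$$\operatorname{dist}(x_n,\mathrm{Eff}(S,g))\ge\rho/4 .$$
On the other hand, $g(x_n)\to u\in\mathrm{Min}(S,g)$ by Lemma 5.2 i). Therefore $(S,g)$ is not M-well-posed. ■

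## 6 Well-posedness and reflexivity

**Theorem 6.1** *Let $X$ be a nonreflexive Banach space, let $S\subseteq X$ be bounded, closed and convex with nonempty interior, and let $m\ge2$. For a typical $f\in\mathcal Q_m$:*

*i) $\mathrm{Min}(S,f)\ne\emptyset$, but none of the three global notions of well-posedness holds;*

*ii) some isolated point of $\mathrm{Min}(S,f)$ is not strictly minimal, and all four pointwise notions fail there;*

*iii) the points at which $(S,f)$ is B-well-posed are nowhere dense in $\mathrm{Min}(S,f)$;*

*iv) for $p$ in an open dense subset of the conflict points, $P(f,p)$ has a minimizing sequence without cluster points;*

*v) for $p$ in a nonempty open set, $P(f,p)$ has no solution.*

**Proof.** Let $U$ be either $\mathbb R^m$ or an open box with rational vertices. Denote by $\mathcal O_U$ the open set of maps $f$ which, for some frame, have a trap and satisfy $u(f)\in U$. By Theorem 5.4 and the Banach category theorem, there is a meager set $\mathcal N_U$ such that every $f\in\mathcal O_U\setminus\mathcal N_U$ satisfies the conclusions of that theorem at some point of $U$.

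We first show that $\mathcal O_{\mathbb R^m}$ is dense. Given $f$ and $\omega>0$, choose $x\in\operatorname{int}S$ with $f_1(x)<\inf f_1+\omega$, and put $y=f(x)$. For $i\ge2$, choose an affine function $\ell_i$ vanishing at $x$ and having negative supremum on $\{f_i\le y_i-\omega\}$. Put $\ell_1=-\sum_{i\ge2}\ell_i$. Since $\{f_1\le y_1-\omega\}$ is empty, (4.1) holds with $I=\{1,\dots,m\}$. Lemma 4.6 gives an element of $\mathcal O_{\mathbb R^m}$ within $2\omega$ of $f$.

Now let $f$ lie outside the meager set $\bigcup_U(\partial\mathcal O_U\cup\mathcal N_U)$ and satisfy the conclusion of Theorem 4.7. Then $f\in\mathcal O_{\mathbb R^m}$, which gives i), ii) and v). Proposition 4.2 gives iv).

To prove iii), suppose that $(S,f)$ is B-well-posed at $y\in\mathrm{Min}(S,f)\cap U$. Then $y$ is strictly minimal, and it is not a gap point by Proposition 4.2. Given $\omega>0$, strict minimality provides $\epsilon\in(0,\omega)$ such that
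$$f(x)\le y+\epsilon\mathbf 1\quad\Longrightarrow\quad f(x)>y-\omega\mathbf 1 .$$
Lemma 4.5 therefore applies with $I=\{1,\dots,m\}$. Lemma 4.6 then gives a map $g$ having a trap, with $u(g)=y$ and $\|g-f\|\le2\omega$.

Hence $f\in\overline{\mathcal O_U}$, and so $f\in\mathcal O_U\setminus\mathcal N_U$. Thus $U$ contains an isolated minimal point at which the problem is not B-well-posed. Such a point lies outside the closure of the set in iii), which is therefore nowhere dense. ■

Together with Proposition 3.1 and Theorem 3.3, this yields the following characterization.

**Corollary 6.2** *Let $S$ be a bounded closed convex subset, with nonempty interior, of a Banach space $X$, and let $m\ge2$. Each of the following properties defines a residual subset of $\mathcal Q_m$ if $X$ is reflexive, and a meager subset otherwise:*

*i) any one of the four pointwise notions, required at every efficient point;*

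*ii) any one of the three global notions;*

*iii) $\mathrm{Min}(S,f)=\mathrm{StMin}(S,f)$;*

*iv) $P(f,p)$ is Tykhonov well-posed for every $p$;*

*v) $P(f,p)$ has a solution for every $p$.*

The behaviour of a typical problem is summarized below.

| Bounded quasiconvex objectives | $X$ reflexive | $X$ nonreflexive |
|---|---|---|
| continuous, $m=1$ | well-posed | well-posed |
| uniformly continuous, any $m$ | well-posed | well-posed |
| continuous, $m\ge2$ | well-posed | ill-posed |

**Remark 6.3** In Theorem 6.1 iii), "nowhere dense" cannot be replaced by "empty". By Remark 3.5, each component of a typical $f$ is Tykhonov well-posed. Its minimizer is then an efficient point at which $(S,f)$ is DH-well-posed. Thus well-posedness at *some* efficient point, the property studied in [18], is typical in $\mathcal Q_m$ for every $X$ and does not detect reflexivity.

The restriction to conflict points in Theorem 6.1 iv) is needed for the same reason. When $p_1$ is sufficiently far below the other coordinates of $p$, problem $P(f,p)$ is just the minimization of $f_1$.

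## References

[1] Avriel M, Diewert WE, Schaible S, Zang I (1988) Generalized concavity. Plenum Press, New York

[2] Bednarczuk E (1994) An approach to well-posedness in vector optimization: consequences to stability. Control Cybern. 23:107-122

[3] Bednarczuk E (2002) A note on lower semicontinuity of minimal points. Nonlinear Anal. 50:285-297

[4] Beer G, Lucchetti R (1989) Minima of quasi-convex functions. Optimization 20:581-596

[5] Dentcheva D, Helbig S (1996) On variational principles, level sets, well-posedness, and ε-solutions in vector optimization. J. Optim. Theory Appl. 89:325-349

[6] Dontchev A, Zolezzi T (1993) Well-posed optimization problems. Lecture Notes in Mathematics 1543. Springer, Berlin

[7] Hiriart-Urruty J-B (1979) Tangent cones, generalized gradients and mathematical programming in Banach spaces. Math. Oper. Res. 4:79-97

[8] Huang XX (2001) Pointwise well-posedness of perturbed vector optimization problems in a vector-valued variational principle. J. Optim. Theory Appl. 108:671-686

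[9] Ioffe AD, Lucchetti RE (2005) Generic well-posedness in minimization problems. Abstr. Appl. Anal. 2005:343-360

[10] Ioffe AD, Lucchetti RE, Revalski JP (2004) Almost every convex or quadratic programming problem is well posed. Math. Oper. Res. 29:369-382

[11] James RC (1964) Weak compactness and reflexivity. Israel J. Math. 2:101-119

[12] Kechris AS (1995) Classical descriptive set theory. Springer, New York

[13] Klee VL (1951) Convex sets in linear spaces II. Duke Math. J. 18:875-883

[14] Loridan P (1995) Well-posedness in vector optimization. In: Lucchetti R, Revalski J (eds.) Recent developments in well-posed variational problems. Kluwer, Dordrecht, pp. 171-192

[15] Mas-Colell A (1986) The price equilibrium existence problem in topological vector lattices. Econometrica 54:1039-1053

[16] Miglierina E, Molho E, Rocca M (2005) Well-posedness and scalarization in vector optimization. J. Optim. Theory Appl. 126:391-409. (Numbering refers to Working Paper 2004/7, Università dell'Insubria.)

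[17] Oxtoby JC (1980) Measure and category, 2nd ed. Springer, New York

[18] Rocca M (2021) Genericity of well-posed vector optimization problems. arXiv:2106.00361

[19] Troyanski SL (1971) On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Studia Math. 37:173-180

[20] Zălinescu C (2002) Convex analysis in general vector spaces. World Scientific, River Edge
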